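\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defin}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\BB}{{\bf (B)}}
\newcommand{\CC}{{\bf (C)}}
\newcommand{\DD}{{\bf (D)}}
\newcommand{\EE}{{\bf (E)}}
\newcommand{\bp}{\noindent\underline{\bf Proof}:\ }
\newcommand{\ep}{\hfill$\Box$\medskip}

\begin{document}
\title{BOUNDED GENERAL PRODUCTS OF MATRICES:\\
A SPECTRAL CRITERION FOR CONVERGENCE\\
TO ZERO IN ALMOST ALL ORDERS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neumann and Schneider gave a sufficient condition for the products
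formed from a sequence of matrices $A_1,A_2,\ldots$ to converge to $0$
in every order of the factors. We give a necessary and sufficient
condition for convergence to $0$ in almost all orders, that is, in a
proportion of the orders which tends to $1$. Assuming that the products
of distinct terms form a bounded set, the condition is
$r-\rho(\sum_{i\le r}A_i\otimes\overline{A_i})\to\infty$, where $\rho$
is the spectral radius. For arbitrary stochastic matrices $P_i$ of a
fixed size this characterizes weak ergodicity in almost all orders. If
their diagonal entries are bounded away from $0$, only the second
eigenvalue of $P_1+\cdots+P_r$ matters. We also show that, for $N$
matrices of order $n$ which are nonexpansive in a common norm, the mean
products of $k\le N$ factors drawn with and without repetition differ
by $O((k/N)\log^2 2n)$. The exponent $2$ is best possible.
\end{abstract}

\section{Introduction}

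Let $A_1,A_2,\ldots$ be real or complex $n\times n$ matrices. A
{\it general product} $C_{p,r}$ is a product of
$A_{p+1},\ldots,A_{p+r}$, each used once, in any order. Such products
come from the theory of inhomogeneous Markov chains, see Seneta
\cite{Sene}. Neumann and Schneider \cite{NeSc} considered, for a
submultiplicative norm $\mu$, the conditions
\[
\CC\quad \sum_i\max(\mu(A_i)-1,0)<\infty,\qquad
\DD\quad \sum_i\max(1-\mu(A_i),0)=\infty .
\]
They showed that \CC\ makes the general products bounded, and that \CC\
and \DD\ together make them converge to $0$, however the sequence is
enumerated.

This test inspects one factor at a time, and so it misses the decay
caused by the interaction of different factors. Suppose, for example,
that the $A_i$ alternate between the orthogonal projections onto two
lines at an angle of $\pi/4$. Then \DD\ fails for every norm, and the
product does not tend to $0$ if equal factors are kept together. Yet
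nearly every order gives a very small product. It is natural to ask
exactly when this happens.

Our main theorem answers this question whenever the products of
distinct terms form a bounded set, and in particular under \CC. The
products $C_{p,r}$ converge to $0$ in almost all orders, for every $p$,
if and only if
\[
 r-\rho\Bigl(\sum_{i=1}^r A_i\otimes\overline{A_i}\Bigr)
 \ \longrightarrow\ \infty .
\]
Here ``almost all'' refers to a proportion of the $r!$ orders which
tends to $1$. No norm has to be found, the divergence may be
arbitrarily slow, and no positivity, invertibility or irreducibility is
assumed. For convergence in {\it every} order the condition is
therefore necessary, but the example shows that it is not sufficient.

The mean of $A\otimes\overline A$ has been used since Bellman
\cite{Bell} to compute second moments of products of independent,
identically distributed matrices. For such products of stochastic
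matrices with positive diagonals, Tahbaz-Salehi and Jadbabaie
\cite{TaJa} characterized ergodicity by the second eigenvalue of the
mean. Touri and Nedi\'c \cite{ToNe} treat nonstationary one-sided
products which have an absolute probability sequence bounded away from
$0$. A prescribed family multiplied in random order was studied by
Anshelevich and Nguyen \cite{AnNg}, for factors close to the identity,
and by Recht and R\'e \cite{ReRe}, who proposed to compare sampling
with and without replacement. We know of no earlier necessary and
sufficient condition for the present problem.

The paper is arranged as follows. In Section 2 we show, under the
boundedness assumption and in fixed dimension, that the mean products
of $k$ out of $N$ matrices drawn with and without repetition differ by
$O(k/N)$. For scalars this is due to Bobkov \cite{Bobk}. The related
operator estimates of Albar, Junge and Zhao \cite{AlJuZh} hold in any
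dimension but have order $k^2/N$, whereas we need $k$ proportional to
$N$.

Section 3 contains the main theorem. Necessity is the harder half. The
comparison of Section 2 gives no approximation when $k=N$, and we must
show that a product which survives a small fraction of its factors has
a chance of surviving all of them.

In Section 4 we characterize weak ergodicity in almost all orders by
the meeting time of two random walks. For diagonals bounded away from
$0$ we reduce the criterion to the second eigenvalue of the sum of the
matrices.

Section 5 is independent of Sections 3 and 4. There we determine, for
nonexpansive matrices, the power of $\log n$ which governs the
comparison of Section 2.

\section{Products with and without Repetition}

Throughout, $\F$ is $\R$ or $\C$, and $\|\cdot\|$ is the Euclidean norm
or the operator norm induced by it. A bar denotes entrywise complex
conjugation, and $[N]=\{1,\ldots,N\}$.

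In this section $X_1,\ldots,X_N$ is a uniformly random ordering of
$[N]$, and $\E_t$ is the conditional expectation given
$X_1,\ldots,X_t$. For $A_1,\ldots,A_N\in\F^{n,n}$ we put
\begin{equation}\label{means}
 A=\frac1N\sum_{i=1}^N A_i,\qquad S_k=\E\,(A_{X_k}\cdots A_{X_1}).
\end{equation}
Thus $A^k$ and $S_k$ are the mean products with and without repetition.

\begin{lemma}\label{bias}
Let $g(1),\ldots,g(N)$ be row vectors of length $d$ with mean $g$. Let
$t\le N/2$, let $y\in\C^d$ be a function of $X_1,\ldots,X_t$, and put
$v=N^{-1}\sum_i\E|g(i)y|^2$. Then
\[
 \E\,\bigl|\E_t\,g(X_{t+1})y-gy\bigr|\ \le\ \frac2N\sqrt{d\,t\,v}.
\]
\end{lemma}

\bp
The expression inside the modulus is $-Gy/(N-t)$, where
$G=\sum_{s\le t}(g(X_s)-g)$. Let $\Sigma=\E\,yy^*$. We may write
$y=\Sigma^{1/2}z$ with $\E\|z\|^2=\operatorname{rank}\Sigma\le d$. Two
different terms of a centred sample without replacement have
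nonpositive mean inner product. Hence
\[
 \E\|G\Sigma^{1/2}\|^2\le\frac tN\sum_i\|g(i)\Sigma^{1/2}\|^2=tv,
\]
and the Cauchy--Schwarz inequality gives $\E|Gy|\le\sqrt{dtv}$.
\ep

\begin{theorem}\label{compare}
Let $M\ge1$, and suppose that every product of $A_1,\ldots,A_N$ in
which no index is repeated has norm at most $M$. Then
\[
 \|S_k-A^k\|\ \le\ c\,k/N,\qquad 0\le k\le N,
\]
where $c$ depends only on $n$ and $M$.
\end{theorem}

\bp
First let $1\le k\le N/2$, and put $R_k=\max_{0\le j\le k}\|A^j\|$. Fix
a unit row vector $f$ and a unit column vector $x$, and define
\[
 x_t=A_{X_t}\cdots A_{X_1}x,\qquad Z_t=\frac{fA^{k-t}x_t}{R_k},\qquad
 g_t(i)=\frac{fA^{k-t-1}(A_i-A)}{R_k}.
\]
Then $|Z_t|\le M$ for $t\le k$. For $t<k$ we have $\sum_i g_t(i)=0$,
$|g_t(i)x_t|\le2M^2$ and
$\Delta_t:=Z_{t+1}-Z_t=g_t(X_{t+1})x_t$. Put
\[
 b=\sum_{t<k}\E|\E_t\Delta_t|,\qquad w_t=\E|\Delta_t|^2,\qquad
 v_t=\frac1N\sum_i\E|g_t(i)x_t|^2 .
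\]
By Lemma \ref{bias} and the Cauchy--Schwarz inequality,
\[
 b^2\le\Bigl(\frac2N\sum_{t<k}\sqrt{ntv_t}\Bigr)^2
 \le 2n\,(k/N)^2\sum_{t<k}v_t .
\]
The same lemma, applied to $g_t(i)\otimes\overline{g_t(i)}$ and
$x_t\otimes\overline{x_t}$, gives
\[
 |w_t-v_t|\le\frac{4nM^2}{N}\sqrt{tv_t}
 \le\frac{v_t}2+\frac{8n^2M^4t}{N^2},
\]
so that $\sum v_t\le2\sum w_t+2n^2M^4$. Summing the identities
$|Z_{t+1}|^2-|Z_t|^2=2\operatorname{Re}(\overline{Z_t}\Delta_t)
+|\Delta_t|^2$, we also get $\sum w_t\le M^2+2Mb$. Altogether,
\[
 b^2\le 4n\,(k/N)^2\,(M^2+2Mb+n^2M^4).
\]
This shows first that $b$ is bounded in terms of $n$ and $M$, and then
that $b\le c_1k/N$ for some $c_1=c_1(n,M)\ge1$. Since
$|\E Z_k-Z_0|\le b$ and $f,x$ are arbitrary,
\begin{equation}\label{boot}
 \|S_k-A^k\|\le c_1R_k\,k/N,\qquad k\le N/2 .
\end{equation}

It remains to bound $R_N$. Let $m=\lfloor N/(2c_1)\rfloor$. By
\eqref{boot}, $R_m\le M+R_m/2$, so $R_m\le2M$. If $m\ge1$, then
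$N\le4c_1m$ and $R_N\le(2M)^{\lceil4c_1\rceil}$. If $m=0$, then
$N<2c_1$ and the same bound follows from $\|A\|\le M$. The theorem now
follows from \eqref{boot} when $k\le N/2$, and from
$\|S_k-A^k\|\le M+R_N$ when $k>N/2$.
\ep

\section{Convergence of Almost All General Products}

Let $A_1,A_2,\ldots$ be a sequence in $\F^{n,n}$. We keep its
enumeration fixed. From now on $C_{p,r}$ is the product of
$A_{p+1},\ldots,A_{p+r}$ in an order chosen uniformly from the $r!$
possibilities.

\begin{defin}\label{almost}{\rm
We say that {\it almost all general products converge to $0$} if, for
every $p\ge0$ and every $\epsilon>0$,
\[
 \lim_{r\to\infty}\Pr(\|C_{p,r}\|>\epsilon)=0 .
\]}
\end{defin}

As in \cite{NeSc}, every $p$ is included, so that convergence cannot be
due to finitely many terms. Our two conditions are as follows.

\begin{description}
\item[\fbox{Condition (B)}] There is an $M\ge1$ such that
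$\|A_{i_1}\cdots A_{i_k}\|\le M$ whenever $i_1,\ldots,i_k$ are
distinct.
\item[\fbox{Condition (E)}] As $r\to\infty$,
\[
 \gamma_r:=r-\rho\Bigl(\sum_{i=1}^rA_i\otimes\overline{A_i}\Bigr)
 \longrightarrow\infty .
\]
\end{description}

Condition \CC\ implies \BB, because $\prod_i\max(\mu(A_i),1)$ is then
finite; this is the argument of \cite[Proposition 3.1]{NeSc}.

We generate the random orders by independent labels
$\omega_1,\omega_2,\ldots$, uniform on $(0,1]$. For a finite set $I$ of
indices and an interval $J\subset(0,1]$, let $D_I(J)$ be the product of
those $A_i$ with $i\in I$ and $\omega_i\in J$, arranged from left to
right by increasing label. An empty product is the identity. The
distribution of $D_I(J)$ depends on $J$ only through its length, and
$D_{[p+r]\setminus[p]}((0,1])$ is distributed as $C_{p,r}$. Under \BB,
\begin{equation}\label{sub}
 \|D_I(J)\|\le M^2\|D_I(J')\|\qquad\mbox{if } J'\subset J .
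\end{equation}

\begin{lemma}\label{thin}
Suppose that \BB\ holds.

{\rm (i)} There is a $c=c(n,M)$ such that
$\E\|D_{[r]}((0,q])\|^2\ge1-(\gamma_r+c)q$ for all $r$ and all
$0<q\le1$.

{\rm (ii)} If \EE\ holds, then $\E\|D_{[r]\setminus[p]}(J)\|^2\to0$ as
$r\to\infty$, for every $p$ and every interval $J$ of positive length.
\end{lemma}

\bp
Put $T=r^{-1}\sum_{i\le r}A_i\otimes\overline{A_i}$,
$U=(1-q)\,{\rm Id}+qT$ and $D=D_{[r]}((0,q])$. The number $k$ of
factors of $D$ is binomial with parameters $r$ and $q$. We apply
Theorem \ref{compare} to the matrices $A_i\otimes\overline{A_i}$ and
average over $k$. This gives
\begin{equation}\label{second}
 \|\E(D\otimes\overline D)-U^r\|\le cq .
\end{equation}
That theorem also bounds $T^j$, and hence $U^j$, by $M^2+c$ for
$j\le r$. The matrix $T$ represents the map
$Y\mapsto r^{-1}\sum A_iYA_i^*$, which preserves the positive
semidefinite cone. By the Perron--Frobenius theorem for cones,
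$\rho(T)$ is an eigenvalue of $T$. Therefore $\rho(U)=1-q\gamma_r/r$.

Now (i) follows from \eqref{second}, since
$\|U^r\|\ge\rho(U)^r\ge1-q\gamma_r$ and
$\|D\otimes\overline D\|=\|D\|^2$.

For (ii), fix $q$ with $0<q<|J|$. The matrices
$V=U^{\lfloor r/n^2\rfloor}$ are bounded and $\rho(V)\to0$. By the
Cayley--Hamilton theorem $V^{n^2}\to0$, and so $U^r\to0$. Since
$\E\|D\|^2\le\E\operatorname{tr}DD^*\le n\|\E(D\otimes\overline D)\|$,
we obtain $\limsup\E\|D\|^2\le ncq$. Conditioning on
$\omega_1,\ldots,\omega_p>q$ and using \eqref{sub}, we find that
\[
 \limsup_{r\to\infty}\E\|D_{[r]\setminus[p]}(J)\|^2
 \le M^4(1-q)^{-p}ncq .
\]
Let $q\to0$.
\ep

Part (ii) already gives the sufficiency of \EE. For the converse we
must control the dependence between disjoint intervals. The fourth
moment argument in the next lemma is an elementary instance of the
level inequalities for functions which no single coordinate affects
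much, compare Keevash, Lifshitz, Long and Minzer \cite{KLLM}.

\begin{lemma}\label{decouple}
Let $J,J'\subset(0,1]$ be disjoint intervals of lengths
$h\in(0,\frac12]$ and $h'\ge0$, and put
\[
 \kappa=\frac{hh'}{(1-h)(1-h')}\le1 .
\]
Let $Y$ be the indicator of an event determined by $D_I(J)$, and let
$\beta=\E Y$. Let the $\sigma$-field $\cal F$ record which labels lie
in $J'$, together with their values. Then:

{\rm (i)} $\Var\E(Y\mid{\cal F})\le\kappa\beta$.

{\rm (ii)} If $\beta\le Kh$ and $\E(Y\mid\omega_a\in J)\le K\sqrt h$
for all $a\in I$, then
\[
 \Var\E(Y\mid{\cal F})\le c_K(\kappa h^{5/4}+\kappa^2h),
\]
where $c_K$ depends only on $K$.
\end{lemma}

\bp
Let $\xi_a$ and $\xi'_a$ be the indicators of $\omega_a\in J$ and
$\omega_a\in J'$, and let $\chi_a=(\xi_a-h)/\sqrt{h(1-h)}$. Given
$\xi=(\xi_a)_{a\in I}$ and $\cal F$, the order of the labels in $J$ is
uniform. So $\E(Y\mid\xi,{\cal F})$ is a function $f$ of $\xi$ alone,
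with $0\le f\le1$. Its orthonormal expansion is
\[
 f=\sum_{S\subset I}f_S\prod_{a\in S}\chi_a,\qquad
 \sum_Sf_S^2=\E f^2\le\beta .
\]
We have $\E(\xi_a-h\mid{\cal F})=-h(\xi'_a-h')/(1-h')$. Thus the
variables $\E(\chi_a\mid{\cal F})$ are independent, with mean $0$ and
variance $\kappa$. As the $\chi_a$ are conditionally independent,
\[
 \Var\E(Y\mid{\cal F})=\sum_{S\ne\emptyset}\kappa^{|S|}f_S^2 .
\]
This proves (i), and it bounds the variance by
$\kappa w+\kappa^2\beta$, where $w=\sum_af_{\{a\}}^2\le\beta$.

The linear part of $f$ is $\ell=\sum_ad_a(\xi_a-h)$, where
$d_a=(\E(Y\mid\xi_a=1)-\beta)/(1-h)$. Under the assumptions of (ii),
$d_a=O(\sqrt h)$, and independence gives
$\E\ell^4\le3w^2+w\max_ad_a^2=O(h^2)$. By H\"older's inequality,
\[
 w=\E(f\ell)\le\beta^{3/4}(\E\ell^4)^{1/4}=O(h^{5/4}),
\]
which proves (ii).
\ep

\begin{prop}\label{windows}
Suppose that \BB\ holds and \EE\ fails. Then there are integers
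$p\ge0$, $L\ge4$ and numbers $\alpha,\delta>0$ with the following
property. For infinitely many $r$, with $I=[r]\setminus[p]$ and
$J_j=((j-1)/L,\,j/L]$,
\[
 \Pr\bigl(\|D_I(J_j)D_I(J_{j+1})\|\ge\delta
 \mbox{ for } j=1,\ldots,L-1\bigr)\ \ge\ \alpha .
\]
\end{prop}

\bp
We restrict $r$ to an infinite set on which $\gamma_r$ is bounded
above, and we put $\delta=1/(4M^2)$. The constants below do not depend
on $r$, $h$ or $L$.

\medskip\noindent
{\it Step 1. A short interval rarely gives a small product.}
By Lemma \ref{thin}(i) there is a $q\in(0,\frac12]$ such that
$\E\|D_{[r]}((0,q])\|^2\ge\frac12$ for all our $r$. Hence
$\|D_{[r]}((0,q])\|\ge\frac12$ with probability at least $1/(4M^2)$. On
this event \eqref{sub} shows that $\|D_{[r]}(J)\|\ge2\delta$ for every
interval $J\subset(0,q]$.

Let $h\le q$, and let $\beta_0$ be the probability that
$\|D_{[r]}(J)\|<2\delta$ when $|J|=h$. Choose $m=\lfloor q/h\rfloor$
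disjoint intervals of length $h$ in $(0,q]$, and let $Z$ count those
for which this inequality holds. By Lemma \ref{decouple}(i), any two of
the indicators have covariance at most $2h\beta_0$. So
$\E Z=m\beta_0$ and $\Var Z\le m\beta_0+2m^2h\beta_0\le2m\beta_0$. As
$\Pr(Z=0)\ge1/(4M^2)$, Chebyshev's inequality gives $m\beta_0\le8M^2$.
Thus, with $K_1=16M^2/q$,
\begin{equation}\label{rare}
 \Pr(\|D_{[r]}(J)\|<2\delta)\le K_1h\qquad\mbox{if }|J|=h\le q .
\end{equation}

\medskip\noindent
{\it Step 2. No late factor has much influence.}
Divide the ball of radius $M$ in $\F^{n,n}$ into finitely many cells of
diameter at most $\delta/M^2$. Choose $p$ so that, for each $a>p$, the
cell of $A_a$ contains $A_b$ for infinitely many $b$. Put
$I=[r]\setminus[p]$, and call an interval $J$ {\it bad} if
$\|D_I(J)\|<\delta$. We claim that there is a $K$ such that
\begin{equation}\label{influence}
 \beta:=\Pr(J\mbox{ is bad})\le Kh,\qquad
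 \theta_a:=\Pr(J\mbox{ is bad}\mid\omega_a\in J)\le K\sqrt h
\end{equation}
for all $a\in I$, provided that $h=|J|$ is small and $r$ is large in
terms of $h$.

The first bound holds because $(1-h)^p\beta\le K_1h$ by \eqref{rare}.
For the second, now let $m=\lceil h^{-1/2}\rceil$. For large $r$, every
$a\in I$ belongs to a set $\Gamma\subset I$ of $m$ indices whose
matrices lie in one cell. For $b\in\Gamma$, let ${\cal E}_b$ be the
event that $b$ is the only index in $\Gamma\cup[p]$ with label in $J$.
These events are disjoint, and each has probability $h(1-h)^{m+p-1}$,
which is at least $h/2$ for small $h$.

Given ${\cal E}_b$ we have $D_{[r]}(J)=D_I(J)=PA_bQ$, where
$\|P\|,\|Q\|\le M$ and the distribution of $(P,Q)$ does not depend on
$b$. For this distribution $\Pr(\|PA_aQ\|<\delta)\ge\theta_a-mh$.
Since $\|P(A_b-A_a)Q\|\le\delta$, it follows from \eqref{rare} that
\[
 m\,(h/2)\,(\theta_a-mh)\le K_1h .
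\]
Hence $\theta_a\le2K_1/m+mh=O(\sqrt h)$, as claimed.

\medskip\noindent
{\it Step 3. All bad intervals can be avoided together.}
Let $L$ be large, $h=2/L$ and $W_j=J_j\cup J_{j+1}$, and take $r$ so
large that \eqref{influence} holds. Let $a_j$ be the probability that
none of $W_1,\ldots,W_j$ is bad, with $a_0=a_{-1}=1$. The event which
defines $a_{j-2}$ is determined by the labels in $J'=(0,(j-1)/L]$. For
the intervals $W_j$ and $J'$ we have $\kappa\le4/(L-j+1)$. By Lemma
\ref{decouple}(ii), the probability that this event occurs and $W_j$ is
bad is at most $\beta a_{j-2}+\epsilon_j$, where
\[
 \epsilon_j=O\Bigl(\frac{L^{-5/8}}{\sqrt{L-j+1}}
 +\frac{L^{-1/2}}{L-j+1}\Bigr),\qquad
 \sum_{j<L}\epsilon_j=O(L^{-1/8}).
\]
Since $a_{j-2}\le a_{j-1}+\beta$, we get
$a_j\ge(1-\beta)a_{j-1}-\beta^2-\epsilon_j$. Therefore
\[
 a_{L-1}\ge(1-2K/L)^L-O(L^{-1/8}).
\]
We fix $L$ so large that the right side exceeds $\alpha=e^{-2K}/2$.
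\ep

To pass from adjacent pairs of blocks to the whole product we reduce to
blocks of rank one. This is a limiting form of the idea behind the
avalanche principle of Goldstein and Schlag \cite{GoSc}. We write
$\wedge^sB$ for the $s$th compound matrix of $B$. It is multiplicative
in $B$, and its norm is the product of the $s$ largest singular values
of $B$. In particular \BB\ passes to the compounds.

\begin{theorem}\label{main}
Let $A_1,A_2,\ldots$ be a sequence in $\F^{n,n}$ which satisfies
Condition \BB. Then almost all general products converge to $0$ if and
only if Condition \EE\ holds.
\end{theorem}

\bp
Sufficiency is Lemma \ref{thin}(ii) with $J=(0,1]$.

Suppose that \EE\ fails. Let $s\le n$ be the largest integer for which
\EE\ fails for the sequence $\wedge^sA_1,\wedge^sA_2,\ldots$, and apply
Proposition \ref{windows} to that sequence. We obtain
$p,L,\alpha,\delta$ and an infinite set of values of $r$. The $L$
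blocks $D_I(J_1),\ldots,D_I(J_L)$, formed from the original matrices,
are bounded. Along a subsequence of these $r$ they therefore converge
jointly in distribution to random matrices $B_1,\ldots,B_L$. The
inequalities in the proposition define a closed set, so with
probability at least $\alpha$,
\begin{equation}\label{adjacent}
 (\wedge^sB_j)(\wedge^sB_{j+1})\ne0,\qquad j=1,\ldots,L-1 .
\end{equation}

If $s<n$, the $(s+1)$st compounds satisfy \EE, and Lemma \ref{thin}(ii)
shows that $\wedge^{s+1}B_j=0$ almost surely. In every case, then,
$B_j$ has rank at most $s$, and so $\wedge^sB_j=x_jy_j^T$ for some
vectors $x_j,y_j$. On the event \eqref{adjacent} all these vectors and
all the scalars $y_j^Tx_{j+1}$ are nonzero. Hence
\[
 \wedge^s(B_1\cdots B_L)
 =\Bigl(\prod_{j<L}y_j^Tx_{j+1}\Bigr)x_1y_L^T\ne0 .
\]
Along our subsequence, $C_{p,r-p}$ converges in distribution to
$B_1\cdots B_L$, which is nonzero with probability at least $\alpha$.
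So it does not converge to $0$ in probability.
\ep

The theorem also applies on an invariant subspace, and it determines
which singular values tend to $0$.

\begin{cor}\label{rank}
Let $H$ be invariant under every $A_i$, and suppose that the
restrictions $(A_i)_{|H}$ satisfy \BB. Let $1\le s\le\dim H$. The $s$th
largest singular value of $(C_{p,r})_{|H}$ tends to $0$ in probability
for every $p$ if and only if the sequence $\wedge^s((A_i)_{|H})$
satisfies \EE.
\end{cor}

\bp
If $\|C\|\le M$, then
$\sigma_s(C)^s\le\|\wedge^sC\|\le M^{s-1}\sigma_s(C)$. Apply Theorem
\ref{main} to the compounds.
\ep

\begin{remark}{\rm
The spectral radius formula gives
$\gamma_r\ge\sum_{i\le r}(1-\mu(A_i)^2)$ for every submultiplicative
norm $\mu$. This shows directly that \CC\ and \DD\ imply \EE. For the
two projections of the Introduction, $\gamma_r\sim r/4$ although \DD\
fails. Condition \BB\ cannot simply be omitted from Theorem \ref{main}:
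for the scalars $2,\frac14,2,\frac14,\ldots$ the products tend to $0$,
while $\gamma_r\to-\infty$.}
\end{remark}

\section{Applications to Stochastic Matrices}

Let $P_1,P_2,\ldots$ be column stochastic matrices of order $n\ge2$,
and let $H$ be the space of vectors whose entries sum to $0$. We say
that almost all general products are {\it weakly ergodic} if the
restrictions $(P_i)_{|H}$ have the property of Definition \ref{almost}.
Condition \BB\ is automatic here.

The stochastic matrix $Q_r=r^{-1}\sum_{i\le r}P_i\otimes P_i$ describes
two walkers on $[n]$. At each step an index $i\in[r]$ is drawn
uniformly, and the walkers move independently according to the same
$P_i$. Let $m_r\in[1,\infty]$ be the expected time until they first
occupy the same state, maximized over their starting positions.

The walkers are dependent. The following lemma will show that the
dependence cannot keep them apart if each is always able to stand still.

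\begin{lemma}\label{pair}
Let $(X_t,Y_t)$ be an irreducible Markov chain on a subset of $[n]^2$,
with stationary distribution $\Pi$. Suppose that the distribution of
$X_{t+1}$ given $(X_t,Y_t)$ depends only on $X_t$, and likewise for
$Y$. Let $K(x,y)$ and $\pi$ be the transition probabilities and the
stationary distribution of $X$. Let $z$ satisfy
$\theta:=\sum_x\Pi(x,z)>0$, and let $0<\delta\le1$. Suppose that from
each state $(x,z)$ the chain moves to $(y,z)$ with probability at least
$\delta K(x,y)$, for all $y$. Then
\[
 \Pi(x,z)\ \ge\ \theta\,(\delta\theta/n)^{n-1}\pi(x)
 \qquad\mbox{for all }x .
\]
\end{lemma}

\bp
On the support of $\pi$ put $\phi(x)=\Pi(x,z)/\pi(x)$, so that
$\max\phi\ge\theta$. Split this support into nonempty sets $S$ and
$S'$, and let $\Phi=\sum_{x\in S,\,y\in S'}\pi(x)K(x,y)>0$. The chain
observed only at the times when $Y=z$ has the invariant measure
$\Pi(\cdot,z)$. Its flow from $S$ to $S'$ is at least
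$\delta\Phi\min_S\phi$, and it equals its flow from $S'$ to $S$.

For $x\in S'$, let $h(x)$ be the probability that $X$, started at $x$,
enters $S$ before it returns to $x$. Every such excursion contains a
step from $S$ to $S'$. Comparing long run frequencies, we get
$\pi(x)h(x)\le\Phi$.

Now start at $(x,z)$, and let $\tau$ be the first return time of $Y$ to
$z$, so that $\E\tau=1/\theta$. If $X_\tau\in S$, then an excursion
from $x$ which enters $S$ begins at some time $t<\tau$. By the Markov
property this has probability at most
$\sum_{t\ge0}\Pr(t<\tau)h(x)=h(x)/\theta$. The flow from $S'$ to $S$ is
therefore at most $(n\Phi/\theta)\max_{S'}\phi$. Hence
\[
 \max_{S'}\phi\ge(\delta\theta/n)\min_S\phi .
\]
We finish by taking for $S$ the $j$ states with the largest values of
$\phi$, for $j=1,2,\ldots$ in turn.
\ep

\begin{theorem}\label{ergodic}
For any sequence $P_1,P_2,\ldots$ of $n\times n$ stochastic matrices
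the following are equivalent:

{\rm (i)} Almost all general products are weakly ergodic.

{\rm (ii)}
$r-\rho\bigl((\sum_{i\le r}P_i\otimes P_i)_{|H\otimes H}\bigr)\to\infty$.

{\rm (iii)} $m_r/r\to0$.

\noindent
If all diagonal entries of all the $P_i$ are at least some $\delta>0$,
then these are also equivalent to:

{\rm (iv)} $r-|\lambda_2(P_1+\cdots+P_r)|\to\infty$, where the
eigenvalues are listed with multiplicity by decreasing modulus.
\end{theorem}

\bp
(i) $\Longleftrightarrow$ (ii) is Theorem \ref{main}. For the rest we
use the following fact about $d\times d$ matrices $T_r$ with uniformly
bounded powers:
\begin{equation}\label{gap}
 r(1-\rho(T_r))\to\infty\quad\Longleftrightarrow\quad
 T_r^{\,k_r}\to0\ \mbox{ for some }k_r=o(r).
\end{equation}
From right to left, use $k(1-\rho)\ge1-\rho^k$. From left to right,
choose $j_r=o(r)$ with $\rho(T_r)^{j_r}\to0$, put $k_r=dj_r$, and apply
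the Cayley--Hamilton theorem to $T_r^{\,j_r}$.

Let $G$ be a product of $k=k_r$ matrices drawn independently and
uniformly from $P_1,\ldots,P_r$. By \eqref{gap}, (ii) says that
$G_{|H}\to0$ in mean square for some choice of $k=o(r)$. Given the
factors of $G$, walkers started at $a$ and $b$ are independent, and
their distributions at time $k$ are the columns $a$ and $b$ of $G$.

\medskip\noindent
(ii) $\Longrightarrow$ (iii): The walkers are together at time $k$ with
probability $\E\sum_xG_{xa}G_{xb}\ge1/n-o(1)$. So $m_r\le2nk$ for large
$r$.

\medskip\noindent
(iii) $\Longrightarrow$ (ii): By the coupling inequality,
$\frac12\E\sum_x|G_{xa}-G_{xb}|$ is at most the probability that the
walkers have not met by time $k$. This is at most $m_r/k$. Take
$k=\lceil\sqrt{rm_r}\,\rceil$.

\medskip\noindent
(ii) $\Longrightarrow$ (iv): Let $P=r^{-1}\sum_{i\le r}P_i$. Then
$|\lambda_2(P)|=\rho(P_{|H})$ and $P^k=\E G$. Apply \eqref{gap} to
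$P_{|H}$.

\medskip\noindent
(iv) $\Longrightarrow$ (iii): Choose $k=o(r)$ with $(P^k)_{|H}\to0$.
Then some row $z$ of $P^k$ has all its entries at least $1/n-o(1)$, and
the same bound holds for row $z$ of $P^t=P^kP^{t-k}$ when $t\ge k$.

Put $\epsilon=(kr)^{-1/2}$ and fix $a\in[n]$. Consider the chain which
at each step jumps to $(a,z)$ with probability $\epsilon$, and
otherwise moves according to $Q_r$. On the states accessible from
$(a,z)$ it satisfies the hypotheses of Lemma \ref{pair}, by the
assumption on the diagonals. Its stationary distribution $\Pi$ is the
distribution of the original walkers, started at $(a,z)$, at an
independent geometric time with mean less than $1/\epsilon$. Since
$\epsilon k\to0$, both $\theta$ and $\pi(z)$ are at least $1/(2n)$ for
large $r$. The lemma gives $\Pi(z,z)\ge c$, where $c>0$ depends only on
$n$ and $\delta$.

By Markov's inequality, walkers started at $(a,z)$ therefore meet
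within $2/(c\epsilon)$ steps with probability at least $c/2$. From any
starting position, the second walker is at $z$ at time $k$ with
probability at least $1/(2n)$. Thus the walkers always meet within
$k+2/(c\epsilon)=o(r)$ steps with probability at least $c/(4n)$, and
(iii) follows.
\ep

\begin{remark}{\rm
Condition (iv) is the analogue, for an arbitrary sequence, of the
criterion of \cite{TaJa}. It needs some assumption such as the one on
the diagonals. If the $P_i$ alternate between the two permutation
matrices of order $2$, then (iv) holds and (i) fails.}
\end{remark}

\begin{remark}{\rm
No condition which, like \DD, is unchanged by permuting the sequence
can replace those of Theorem \ref{ergodic}. Let
$0\le\epsilon_i\le\frac14$. On four states, let $P_i$ make each of the
moves $1\to2$, $2\to3$, $3\to2$, $4\to3$ with probability $\epsilon_i$,
make each of the moves $2\to1$, $3\to4$ with probability $\frac14$, and
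otherwise stand still. Let $\epsilon$ be the mean of
$\epsilon_1,\ldots,\epsilon_r$, and $P$ the mean of the matrices. The
eigenvalues of ${\rm Id}-P$ are $0$, $\frac14+\epsilon$, and the roots
of $\lambda^2-(\frac14+3\epsilon)\lambda+2\epsilon^2$. So
$1-|\lambda_2(P)|$ has the order of $\epsilon^2$, and almost all
general products are weakly ergodic if and only if
\[
 (\epsilon_1+\cdots+\epsilon_r)/\sqrt r\longrightarrow\infty .
\]
This depends on the enumeration, even when every $\epsilon_i$ is $0$ or
$\frac14$.}
\end{remark}

\section{Bounds in Large Dimension}

We return to the means \eqref{means}. For a norm $\nu$ on $\F^n$, let
$\nu^0$ be the induced operator norm, and call $B$ {\it nonexpansive}
if $\nu^0(B)\le1$. For such matrices the constant in Theorem
\ref{compare} grows very slowly with $n$.

The closest published results known to us are Bobkov's theorem for
$n=1$ \cite{Bobk} and a theorem of Dinur \cite{Dinu}. The latter states
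that an algorithm with $S$ bits of memory, reading $k$ samples,
distinguishes sampling with and without replacement with advantage
$O(Sk\log k/N)$. Our use of polynomial approximation follows ideas from
Pisier's bound for the $K$-convexity constant \cite{Pisi} and from
Razborov's work on set disjointness \cite{Razb}. We avoid a factor
$\log k$ by grouping pairs of positions according to their midpoints.

\begin{theorem}\label{dimension}
If $A_1,\ldots,A_N\in\F^{n,n}$ are nonexpansive with respect to $\nu$,
then
\[
 \nu^0(S_k-A^k)\ \le\ 36\,\lceil\log_22n\rceil^2\,\frac kN,
 \qquad 0\le k\le N .
\]
No bound of this form, with any absolute constant, holds with an
exponent smaller than $2$.
\end{theorem}

\bp
Put $d=\lceil\log_22n\rceil$. We may assume that $k\le N/2$. Call a
function on $[N]^k$ {\it admissible} if it has the form
\[
 F(i_1,\ldots,i_k)=f\,B_1(i_1)\cdots B_k(i_k)\,x,
\]
where all the $B_t(i)$ are nonexpansive, $\nu(x)\le1$, and $f$ is a
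functional of dual norm at most $1$. Let $\langle F\rangle$ be the mean
of $F$ over tuples with distinct entries. Let $F_u$ be the average of
$F$ over its $u$th variable. It is an admissible function of $k-1$
variables, and its mean over all tuples equals that of $F$. By
induction on $k$, it suffices to show that
\begin{equation}\label{step}
 \Bigl|\frac1k\sum_{u=1}^k\langle F_u\rangle-\langle F\rangle\Bigr|
 \le\frac{36d^2}N .
\end{equation}
Let $\langle F\rangle+\Delta_{su}$ be the mean of $F$ over the tuples
whose only coincidence is $i_s=i_u$. Then
$\langle F_u\rangle-\langle F\rangle=N^{-1}\sum_{s\ne u}\Delta_{su}$.
As $s+u$ takes fewer than $2k$ values, \eqref{step} will follow from
\begin{equation}\label{match}
 \Bigl|\sum_{s<u,\ s+u=m}\Delta_{su}\Bigr|\le9d^2
 \qquad\mbox{for each }m .
\end{equation}

The pairs $(s,u)$ in this sum are disjoint and satisfy $s<m/2<u$. Let
there be $\ell$ of them. Assign uniformly at random a three-element
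subset of $[N]$ to each pair, and a single element to each remaining
position, all $k+\ell$ elements being different. Given this assignment,
choose each $(i_s,i_u)$ independently from its subset. With probability
$t$ we take a uniform pair of equal elements, and otherwise a uniform
pair of unequal elements. The conditional mean of $F$ is a polynomial
$\phi(t)$, and $|\phi|\le1$ on $[0,1]$. The mean of $\phi'(0)$ over all
assignments is the sum in \eqref{match}.

Put $z=(3t-1)/2$ and $\psi(z)=\phi(t)$. The $3\times3$ transition
matrix $K_z$ from $i_s$ to $i_u$ has eigenvalues $1,z,z$, with
orthonormal eigenvectors independent of $z$. Cut the product defining
$F$ at $m/2$, and expand the intermediate vector in an Auerbach basis
(a basis of unit vectors whose coordinate functionals have norm $1$).
This gives $F=\sum_{a=1}^ng_ah_a$ with $|g_a|,|h_a|\le1$, where $g_a$
depends only on the $\ell$ variables $i_s$ and $h_a$ only on the $\ell$
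variables $i_u$. Hence
\[
 \psi(z)=3^{-\ell}\sum_{a=1}^n g_a^TK_z^{\otimes\ell}h_a .
\]
So $|\psi(z)|\le n$ for all complex $z$ with $|z|\le1$, and every
coefficient of $\psi$ has modulus at most $n$.

On $[-\frac12,\frac12]$ we have $|\psi|\le1$. On this interval the
terms of degree greater than $d$ contribute at most
$n2^{-d}\le\frac12$ to $\psi$, and at most $n(d+2)2^{1-d}\le d+2$ to
$\psi'$. By A.~A.~Markov's inequality for polynomials, the remaining
terms contribute at most $2d^2\cdot\frac32$ to $\psi'$. Therefore
\[
 |\phi'(0)|=\tfrac32|\psi'(-\tfrac12)|\le\tfrac32(3d^2+d+2)\le9d^2,
\]
and \eqref{match} is proved.

For the last assertion, let $j$ be a large integer and put $s=j^2$,
$k=2s$ and $N=s^2$. Consider states $(t,y,z)$ with $0\le t\le k$,
$y\in\{0,1\}^N$ and $z$ an integer, starting from $(0,0,0)$. The letter
$i$ sets $y_i=1$ if $t<s$, and it adds $y_i$ to $z$ if $s\le t<k$. In
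both cases it then increases $t$ by $1$. Represent a state by the
vector
\[
 e_t\otimes(1,y,z)^{\otimes j}\ \in\ \R^{k+1}\otimes(\R^{N+2})^{\otimes j},
\]
where $e_0,\ldots,e_k$ is the standard basis. The updates of $(y,z)$
are affine, so the letter $i$ acts by a linear map $A_i$, which we take
to be $0$ on the layer $t=k$. Restrict these maps to the span of the
finite orbit of the initial vector $x$, and take the absolutely convex
hull of that orbit as the unit ball. Then the $A_i$ are nonexpansive,
$\log n=O(j\log j)$ and $k/N=2/j^2$.

Let ${\cal T}_j$ be the Chebyshev polynomial of degree $j$. There is a
linear functional $f$ which vanishes on the layers $t<k$ and takes the
value ${\cal T}_j(1-2z/s)$ on the states with $t=k$. Since
$0\le z\le s$ on the orbit, $f$ has dual norm at most $1$. A word
without repetition ends with $z=0$, so $fS_kx=1$. For $k$ independent
uniform letters, the final value of $z$ is asymptotically Poisson with
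mean $1$. As ${\cal T}_j(1-2/j^2)\to\cos2$, we obtain
\[
 \nu^0(S_k-A^k)\ \ge\ e^{-1}(1-\cos2)-o(1).
\]
But $(k/N)(\log2n)^\eta\to0$ for every $\eta<2$.
\ep

\end{document}
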